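# Analysis of Catastrophic Forgetting for Gradual Orthogonal Transformation Tasks in the Overparameterized Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldfarb and Hand proved that an overparameterized linear model forgets little when its second task is a random orthogonal transformation of its first. We ask what happens when the transformation arrives gradually. For a stream of tasks generated by repeatedly applying one orthogonal matrix, we give a formula for the risk on past tasks, with a non-asymptotic error bound. The formula shows that overparameterization can make forgetting worse. With $n$ examples per task and $p$ parameters, the worst long-run risk in the proportional limit is exactly $(1+\sqrt{p/n})^2$ times the null risk. A uniformly random rotation is harmless when applied at once, but when it is spread over many steps of a long stream, the risk tends to $1.39$ times the null risk as $p/n$ grows.

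## 1 Introduction

A continual learner meets its tasks one at a time and cannot return to old data. Training on a new task may then destroy what was learned before, which is called catastrophic forgetting. Many benchmarks for this problem are built from a single dataset by transforming the inputs and keeping the labels.

Model size affects how much is forgotten. Goldfarb and Hand [1] studied this in the latent space regression model of [4], with $n$ examples and $p$ features. Their task B is task A after a uniformly random orthogonal transformation. Under a mild condition on the noise, they showed that training on B raises the risk on A by $O(\sqrt{n/p})$ times the null risk, which is the risk of predicting zero.

That transformation is abrupt, but data can also drift, as when a camera slowly turns. One might expect drift to be the easier case, since each task is close to the one before. The goal of this paper is to determine whether overparameterization still protects old tasks when the transformation is applied gradually.

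Fix an orthogonal matrix $O$, which may be close to the identity. Task $t$ is the original dataset transformed by $O^t$, and the tasks are learned in order as in [1]. Let $s>0$ solve

$$
s\,\operatorname{tr}\big[((1+s)I-O)^{-1}\big]=n, \tag{1}
$$

and define

$$
m_0=1,\qquad (1+s)\,m_\ell=m_{\ell-1}+\frac sn\operatorname{tr}(O^\ell). \tag{2}
$$

Our main result is that, late in the stream, the model answers the task seen $\ell$ steps ago with approximately $m_\ell$ times the correct response. Therefore

$$
\frac{\text{risk on the task of age }\ell}{\text{null risk}}\approx(1-m_\ell)^2 .
$$

We make the following contributions.

- We prove this formula with an explicit error bound, for every orthogonal $O$ whose fixed subspace has dimension below $n/4$. This includes small rotations and random permutations.
- We show that its worst case is exactly $(1+\sqrt{p/n})^2$, which increases with overparameterization.
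- We show that the uniform spectrum, which is the case of [1], is the only spectrum with a continuous density at $1$ for which overparameterization removes forgetting.
- We compute the cost of dividing the random transformation of [1] into $N$ equal steps. It is positive for every $N\ge2$.

## 2 Analysis of Gradual Forgetting in a Linear Model

We first describe the stream of tasks and its interpretation. We then evaluate one example, state the results, and outline the proof.

### 2.1 Latent Space Model for a Stream of Regression Tasks

The single-task model is that of [1]. Fix a nonzero $\theta\in\mathbb R^d$ and $\gamma>0$. Let $W\in\mathbb R^{p\times d}$ be uniformly distributed subject to $W^\top W=p\gamma I_d$. An example has features $Wz+u$ and response $z^\top\theta$, where $z\in\mathbb R^d$ and $u\in\mathbb R^p$ are independent standard Gaussian vectors. Stacking $n$ independent examples gives

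$$
X=ZW^\top+\Xi\in\mathbb R^{n\times p},\qquad y=Z\theta .
$$

Let $O$ be a $p\times p$ orthogonal matrix. If $O$ is random, it is independent of $(W,Z,\Xi)$ and we condition on it. Task $t=0,1,2,\dots$ has training data $X_t=X(O^t)^\top$ and responses $y$. Its test examples have features $O^t(Wz+u)$.

Gradient descent is run to convergence on each task in turn. Starting from $\hat\beta_{-1}=0$, this gives

$$
\hat\beta_t=\arg\min_\beta\|\beta-\hat\beta_{t-1}\|\quad\text{s.t. } X_t\beta=y .
$$

We write $R_t(\beta)$ for the mean squared test error on task $t$. The null risk is $R_t(0)=\|\theta\|^2$.

Our leading example is the *gradual random rotation*. Draw $O_{AB}$ uniformly from $SO(p)$ and let $O=O_{AB}^{1/N}$ be its principal root, obtained by dividing each rotation angle in $(-\pi,\pi)$ by $N$. Tasks $N$ steps apart are then related by the uniformly random rotation $O_{AB}$, whatever the value of $N$.

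### 2.2 Analogy to Image Benchmarks

The case $N=1$ idealizes permuted MNIST, where consecutive tasks are nearly unrelated. A matrix $O$ near the identity idealizes streams of steadily rotating images, such as MNIST-360 [15]. The normalized trace $\operatorname{tr}(O^j)/p$ measures the similarity of tasks $j$ steps apart. Varying $N$ changes the route from A to B while keeping their relation fixed.

### 2.3 Numerical Illustration

Table 1 evaluates the closed form of Corollary 2.6 for the gradual random rotation. One intermediate task already raises the risk on A from zero to $18\%$ of the null risk. With many intermediate tasks, the model does worse on A than a model that was never trained.

| Steps $N$ | 1 | 2 | 3 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Task A, just after task B ($\ell=N$) | 0 | 0.180 | 0.385 | 0.540 | 0.959 | 1.390 |
| Old tasks ($\ell\to\infty$) | 0 | 0.111 | 0.250 | 0.360 | 0.669 | 1 |

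*Table 1: Risk divided by null risk in a long stream. The limit $p/n\to\infty$ is taken before any limit in $\ell$ or $N$.*

### 2.4 Main Result

The main theorem uses the following condition.

**Assumption 2.1.** We have $p\ge4n$ and $\dim\ker(I-O)<n/4$.

We begin with a baseline that does not need this assumption. It treats the short stream that starts at A and stops at B.

**Proposition 2.2.** *Fix $N,d,\gamma$, and let $n\to\infty$ with $n/p\to0$. Suppose that $\operatorname{tr}(O^j)/p\to k_j$, where $1=k_0\ge k_1\ge\dots\ge k_N=0$. Then $R_0(\hat\beta_N)/\|\theta\|^2$ converges in probability to a constant*

$$
\Lambda\ge\frac14\Big(1-\sum_{j=1}^N(k_{j-1}-k_j)^2\Big)^2 .
$$

*For the gradual random rotation, $\Lambda=0$ if $N=1$, and $\Lambda\ge\frac14(1-\frac{\pi}{2N})^2$ if $N\ge2$.*

For long streams, put $D(x)=x\operatorname{tr}[((1+x)I-O)^{-1}]$. By Lemma B.2, there are unique $0<s_0<s$ with

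$$
D(s)=n,\qquad D(s_0)=n/4 .
$$

The first is the solution of (1). The second appears only in the error bound.

**Theorem 2.3.** *There are absolute constants $c,C>0$ with the following property. Suppose Assumption 2.1 holds. Let $0\le\ell\le t$ and $\delta\in(0,1)$, and set*

$$
\varepsilon^2=\frac1{ns_0}\Big(\log p+\frac{d+1/\gamma}{\delta}+\frac{p}{t-\ell+1}\Big).
$$

*If $\varepsilon\le c$, then with probability at least $1-\delta-1/p$, the prediction of $\hat\beta_t$ on a test example of task $t-\ell$ differs from $m_\ell$ times the response by at most $C(\ell+1)\varepsilon\|\theta\|$ in root mean square. In particular,*

$$
\left|\frac{\sqrt{R_{t-\ell}(\hat\beta_t)}}{\|\theta\|}-|1-m_\ell|\right|\le C(\ell+1)\varepsilon .
$$

The consequences are simplest in the proportional limit. Fix $d,\gamma,\ell$, and let $n,p,t\to\infty$ with $n/p\to\alpha\in(0,1/4)$. No relation between $t$ and $p$ is required. Suppose that the eigenvalue distribution of $O$ converges weakly to a measure $\nu$ on the unit circle with $\nu(\{1\})=0$, and write $k_j=\int\zeta^j\,d\nu$.

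Then $\dim\ker(I-O)=o(p)$, and $D(x)/p$ converges to a function that increases strictly from $0$ to $1$. So $s$ and $s_0$ have positive limits, and $\varepsilon\to0$ with $\delta=n^{-1/2}$. Thus, in probability,

$$
R_{t-\ell}(\hat\beta_t)/\|\theta\|^2\to F_\ell(\alpha,\nu):=(1-m_\ell)^2,
$$

where now

$$
\int\frac{s\,d\nu(\zeta)}{1+s-\zeta}=\alpha,\qquad m_0=1,\qquad(1+s)m_\ell=m_{\ell-1}+\frac s\alpha k_\ell . \tag{3}
$$

**Corollary 2.4 (worst case).** *For every $\alpha\in(0,1/4)$,*

$$
\sup_{\nu,\ell}F_\ell(\alpha,\nu)=\big(1+\alpha^{-1/2}\big)^2 .
$$

*The supremum is approached by rotating $p/2$ orthogonal planes through the same small angle $h$. For this rotation, as $h\to0$ and $\ell h\to\phi$,*

$$
F_\ell\to\Big(1-\cos\phi-\sqrt{1/\alpha-1}\,\sin\phi\Big)^2 .
$$

For example, the task a quarter turn in the past has relative risk $(\sqrt{p/n-1}-1)^2$, which grows linearly in $p/n$.

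**Corollary 2.5 (when overparameterization suffices).** *Suppose that near the point $1$, the measure $\nu$ has a density $f$ with respect to normalized arc length, and that $f$ is continuous at $1$. Then*

$$
\lim_{\alpha\to0}F_\ell(\alpha,\nu)=\Big(\frac{2}{1+f(1)}\sum_{j=1}^\ell k_j\Big)^2 .
$$

*This vanishes for every $\ell$ if and only if $\nu$ is uniform, in which case $F_\ell=(1-(1-\alpha)^\ell)^2$.*

Uniformly random orthogonal matrices and uniformly random permutations both have a uniform limiting spectrum. The gradual random rotation does not.

**Corollary 2.6 (gradual random rotation).** *For $O=O_{AB}^{1/N}$,*

$$
\lim_{\alpha\to0}F_\ell=\Big(\frac{2N}{\pi(N+1)}\sum_{j=1}^\ell\frac{\sin(\pi j/N)}{j}\Big)^2 . \tag{4}
$$

*(a) As $\ell\to\infty$, this tends to $\big(\frac{N-1}{N+1}\big)^2$.*

*(b) For $\ell=N\to\infty$, it tends to $\big(\frac2\pi\int_0^\pi\frac{\sin x}{x}dx\big)^2\approx1.390$.*

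*(c) If instead $N$ is fixed, $\alpha\to0$ and $\alpha\ell\to x\in(0,\infty)$, then $F_\ell\to\big(1-\frac{2N}{N+1}e^{-2x/(N+1)}\big)^2$.*

The integral in (b) is the Wilbraham–Gibbs constant. Parts (a) and (c) show that for $N\ge2$ a task is first forgotten, then recovered without retraining at $x=\frac{N+1}2\log\frac{2N}{N+1}$, and then forgotten again.

### 2.5 Proof Sketch of Theorem 2.3

In coordinates that rotate with the tasks, training iterates a single affine map. If $I-O$ is invertible, its fixed point is $\Pi\hat\beta_0$, where

$$
\Pi=K\Gamma(\Gamma^\top K\Gamma)^{-1}\Gamma^\top,\qquad K=(I-O^\top)^{-1},
$$

and $\Gamma$ is a Gaussian matrix whose columns span the row space of $X$.

The norm of $K$ can be arbitrarily large, but its symmetric part is always $I/2$. Using this, Lemma B.3 removes one rotation plane at a time and shows that the diagonal blocks of $\Pi$ are close to those of $\hat s((1+\hat s)I-O^\top)^{-1}$, for a random scalar $\hat s$. Since $\operatorname{tr}\Pi=n$, this scalar nearly solves (1). Lemma B.2 shows that any approximate solution gives approximately the right $m_\ell$.

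Lemma B.4 bounds the effect of stopping at a finite time. Lemmas B.1 and B.6 pass from traces to test risk. Full proofs are in Appendices A–C.

## 3 Discussion

The mechanism is easiest to see when $p/n$ is large. In a long stream, each step adds the same multiple $\eta$ of the current task's solution to the weights. A task also receives contributions from the similar tasks before it, so fitting it requires $\eta(1+\sum_{j\ge1}k_j)=1$. The tasks after it then contribute $\eta\sum_{j\ge1}k_j$ again. Under slow drift this second contribution is nearly the whole response, and predictions on old tasks double. The overshoot fades by the factor $(1+s)^{-1}$ per step in (2). Since $s\le3n/p$, overparameterization suppresses this damping.

The closest earlier work concerns two tasks. Goldfarb and Hand [1, 2] treat a uniformly random transformation. Goldfarb, Evron, Weinberger, Soudry and Hand [3] rotate a random subspace and compute the forgetting exactly. They found that at intermediate similarity it persists under extreme overparameterization, where its normalized value is at most $1/16$. Our results show that this effect accumulates along a path even when the endpoints are unrelated, and that in a long stream it can reach order $p/n$.

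For many tasks, Evron et al. [5] give worst-case bounds when all tasks have a common solution. Our streams generally have none. The exact formulas of [6, 7] draw independent features for each task, and the analysis in [8] uses independent random projections. Here every task is determined by one dataset and one matrix, and the stream may be much longer than $p$.

Several ideas come from other areas. Kwapień and Mycielski [9] studied the Kaczmarz method along a stationary sequence of unit vectors with consistent labels. They showed that it recovers every target in the closed span exactly when the spectral measure is uniform or singular. The convolution equation in the proof of Proposition 2.2 is of their type, and Corollary 2.5 resembles their dichotomy. Equation (1) is an analogue of the effective regularization equations for ridgeless regression [4] and for sketching positive semidefinite matrices [10, 11]. The leave-one-out argument and the induction over scales in Lemma B.3 follow the method used for local laws of random matrices [12].

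The results have limits. When $s_0$ is of order $n/p$, the bound in Theorem 2.3 is informative only for $p\log p\ll n^2$, although Proposition 2.2 has no such restriction. The forgetting we find is an error of scale, so it would not affect classification by sign at ages where $m_\ell>0$. The latent subspace is also oriented at random relative to $O$, whereas natural images are concentrated on the slowly rotating modes. Extending (2) to such data, and testing for the overshoot in neural networks, are natural next steps.

## A Derivation of the Risk and the Dynamics

For $v\in\mathbb R^p$ and $m\in\mathbb R$, independence of $z$ and $u$ gives

$$
\mathbb E_{z,u}\big(v^\top(Wz+u)-m\,z^\top\theta\big)^2=\|W^\top v-m\theta\|^2+\|v\|^2 . \tag{5}
$$

The risk $R_t(\beta)$ is the case $v=O^{-t}\beta$, $m=1$.

Let $P$ be the orthogonal projector onto the row space of $X$. Task $t$ has projector $O^tPO^{-t}$ and minimum norm solution $O^t\hat\beta_0$. Hence

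$$
\hat\beta_t=O^t\hat\beta_0+O^t(I-P)O^{-t}\hat\beta_{t-1}.
$$

With $M=(I-P)O^\top$, induction gives

$$
O^{-t}\hat\beta_t=\Pi_t\hat\beta_0,\qquad \Pi_t:=\sum_{j=0}^tM^jP . \tag{6}
$$

For every fixed orthogonal $Q$, the triples $(W,X,y)$ and $(QW,XQ^\top,y)$ have the same law. So $P$ is a uniformly random projector of rank $n$. Conditionally on $P$, the law of $(W,\hat\beta_0)$ is invariant under the orthogonal maps that commute with $P$.

## B Supporting Lemmas

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\operatorname{sym}A=(A+A^\top)/2$. We use two standard Gaussian estimates.

**(G1)** [13, Corollary 5.35] For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie in $[\sqrt m-\sqrt k-u,\sqrt m+\sqrt k+u]$ with probability at least $1-2e^{-u^2/2}$.

**(G2)** [14] For a standard Gaussian vector $g$ and a fixed real square matrix $A$, we have $|g^\top Ag-\operatorname{tr}A|\le C(\sqrt u\|A\|_F+u\|A\|)$ with probability at least $1-2e^{-u}$.

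We also use two elementary facts.

**(E1)** If $\operatorname{sym}A\succeq aI$ with $a>0$, then $\|A^{-1}\|\le1/a$ and

$$
\operatorname{sym}(A^{-1})=A^{-1}(\operatorname{sym}A)A^{-\top}\succeq aA^{-1}A^{-\top}.
$$

**(E2)** If $a>0$ and $\operatorname{Re}w\ge0$, then $\operatorname{Re}\frac1{a+\tau w}$ is nonincreasing in $\tau\ge0$, and strictly decreasing if $w\ne0$. Indeed, its reciprocal is

$$
a+\tau\operatorname{Re}w+\frac{\tau^2(\operatorname{Im}w)^2}{a+\tau\operatorname{Re}w}.
$$

The first lemma concerns one task. Its norm bound follows the approach of [1].

**Lemma B.1.** *If $n\ge4d$ and $p\ge4n$, then with probability at least $1-Ce^{-cn}$,*

$$
\|\hat\beta_0\|\le\frac{9\|\theta\|}{\sqrt{p\gamma}},\qquad\|W^\top\hat\beta_0-\theta\|\le\frac{72\|\theta\|}{\sqrt{n\gamma}} .
$$

*Proof.* The matrices $X$ and $\Xi$ agree on the orthogonal complement of the range of $W$. So (G1) gives, with the stated probability,

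$$
\sigma_{\min}(X)\ge\sqrt p/4,\qquad\|\Xi\|\le2\sqrt p,\qquad\sigma_{\min}(Z)\ge\sqrt n/4 .
$$

Let $\beta^\circ=W\theta/(p\gamma)$, which has norm $\|\theta\|/\sqrt{p\gamma}$. Then $y=X\beta^\circ-\Xi\beta^\circ$, so $\hat\beta_0=P\beta^\circ-X^\dagger\Xi\beta^\circ$. This gives the first bound. The equation $X\hat\beta_0=y$ reads $Z(W^\top\hat\beta_0-\theta)=-\Xi\hat\beta_0$, which gives the second. ∎

Let $\zeta_1,\dots,\zeta_p$ be the eigenvalues of $O$ and put $b_j=1-\bar\zeta_j$. For $x>0$ define

$$
\mu_\ell(x)=\frac xn\operatorname{tr}\big[O^\ell((1+x)I-O^\top)^{-1}\big]=\frac1n\sum_j\frac{x\,\zeta_j^\ell}{x+b_j}.
$$

This is real, and $\mu_0=D/n$.

**Lemma B.2.** *Under Assumption 2.1, $D$ increases strictly from $\dim\ker(I-O)$ to $p$. Moreover $s\le3n/p$, $m_\ell=\mu_\ell(s)$, and*

$$
|m_\ell|\le\min\{1+3\ell,\ \sqrt{p/n}\},\qquad|\mu_\ell(x)-m_\ell|\le(2\ell+1)\,|\mu_0(x)-1|\quad\text{for all }x>0 .
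$$

*Proof.* Each $b=b_j$ satisfies $\operatorname{Re}b=|b|^2/2$ and $|b|\le2$. Thus $|x+b|^2=x^2+(1+x)|b|^2$, and

$$
\frac{d}{dx}\operatorname{Re}\frac{x}{x+b}=\operatorname{Re}\frac b{(x+b)^2}=\frac{|b|^2(x^2+4x+|b|^2)}{2|x+b|^4}\ge\frac{|b|^2}{2|x+b|^2}. \tag{7}
$$

Since $O\ne I$, the function $D$ is strictly increasing. Its limits at $0$ and $\infty$ follow term by term. The same identities give $\operatorname{Re}\frac x{x+b}\ge\frac x{x+2}$. Hence $\frac s{s+2}\le\frac np\le\frac14$, and $s\le3n/p$.

The numbers $\mu_\ell(s)$ satisfy (2), so they equal $m_\ell$. The recursion gives $|m_\ell|\le|m_{\ell-1}|+3$. Also $\frac{s^2}{|s+b|^2}\le\operatorname{Re}\frac s{s+b}$, so Cauchy–Schwarz gives $|m_\ell|\le\sqrt{pD(s)}/n=\sqrt{p/n}$.

Finally, $|\zeta_j^\ell-1|\le\ell|b_j|$. By (7),

$$
|\mu_\ell'(x)-\mu_0'(x)|\le\frac\ell n\sum_j\frac{|b_j|^2}{|x+b_j|^2}\le2\ell\,\mu_0'(x).
$$

Integrating between $s$ and $x$ proves the last claim. ∎

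The next lemma is the main estimate. It places no bound on $\|K\|$.

**Lemma B.3.** *Let $p\ge4n$. Let $K$ be a real $p\times p$ block diagonal matrix whose blocks $K_i$ are scalars or multiples of $2\times2$ rotations, with $\operatorname{sym}K\succeq I/2$. Put $D_K(x)=\operatorname{tr}[x(K^{-1}+xI)^{-1}]$ and define $\sigma$ by $D_K(\sigma)=n/4$. Let $\Gamma\in\mathbb R^{p\times n}$ be standard Gaussian, and let $\Pi=K\Gamma(\Gamma^\top K\Gamma)^{-1}\Gamma^\top$, with diagonal blocks $\Pi_{ii}$.*

*If $\varepsilon_0:=\sqrt{\log p/(n\sigma)}\le c$, then with probability at least $1-1/(2p)$ there is $\hat s\in[\sigma,C]$ such that*

$$
\sum_i\big\|\Pi_{ii}-\hat s(K_i^{-1}+\hat sI)^{-1}\big\|\le C\varepsilon_0n,\qquad\|\Pi\|_F^2\le Cn/\sigma . \tag{8}
$$

*Proof.* For $0\le\tau\le1$ let $K_\tau=\frac12I+\tau(K-\frac12I)$. This has the same block form, and $\operatorname{sym}K_\tau\succeq I/2$. If $r_j$ are the eigenvalues of $K$, then

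$$
D_K(x)=\sum_j\Big(1-\operatorname{Re}\frac1{1+xr_j}\Big).
$$

By (E2), $D_K$ increases strictly from $0$ to $p$, and

$$
\frac{px}{x+2}=D_{K_0}(x)\le D_{K_\tau}(x)\le D_K(x). \tag{9}
$$

In particular $\sigma\le n/p$. The hypothesis on $\varepsilon_0$ gives $\sigma\ge1/n$ and makes $p$ larger than any required constant.

Choose the integer $J$ with $\sigma/2<2^{-J}\le\sigma$. We use the scales $\tau=2^{-J},\dots,\frac12,1$, of which there are $O(\log p)$. Write $\Gamma_i$ for the rows of $\Gamma$ in block $i$, and define

$$
H_\tau=\Gamma^\top K_\tau\Gamma,\qquad\hat s_\tau=\operatorname{tr}H_\tau^{-1},
$$

$$
H_{\tau,i}=H_\tau-\Gamma_i^\top K_{\tau,i}\Gamma_i,\qquad S_{\tau,i}=\Gamma_iH_{\tau,i}^{-1}\Gamma_i^\top .
$$

The matrix $H_{\tau,i}$ is independent of $\Gamma_i$. Apply (G1), and apply (G2) to each entry of each $S_{\tau,i}$ with $u=5\log p$. With probability at least $1-1/(2p)$, for all these $\tau$ and all $i$,

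$$
\|\Gamma\|\le2\sqrt p,\qquad\operatorname{sym}H_\tau\succeq\operatorname{sym}H_{\tau,i}\succeq\frac p{32}I,
$$

$$
\big\|S_{\tau,i}-(\operatorname{tr}H_{\tau,i}^{-1})I\big\|\le C\Big(\sqrt{\log p}\,\|H_{\tau,i}^{-1}\|_F+\log p\,\|H_{\tau,i}^{-1}\|\Big). \tag{10}
$$

The rest of the proof is deterministic on this event.

**Step 1: a lower bound at the first scale.** If $|r_j|\ge1/\sigma$, then $r_j$ contributes at least $1/2$ to $D_K(\sigma)$. All contributions are nonnegative, so there are at most $n/2$ such eigenvalues. At $\tau=2^{-J}$, the matrix $K_\tau$ is therefore the sum of a matrix of norm at most $3/2$ and a matrix of rank at most $n/2$. So $H_\tau$ has at least $n/2$ singular values that are at most $6p$. By (E1),

$$
\hat s_\tau\ge\frac p{32}\|H_\tau^{-1}\|_F^2\ge c_1\frac np\ge c_1\sigma
$$

for an absolute constant $c_1\in(0,1/4]$.

**Step 2: improving the bound at one scale.** Fix a scale with $\hat s:=\hat s_\tau\ge c_1\sigma$. We show that $\hat s\ge\sigma$ and that (8) holds with $K_\tau$ in place of $K$, keeping the same $\sigma$. In this step we omit $\tau$ from $H,H_i,S_i,K_i$, and $\Pi$ is formed from $K_\tau$.

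By (E1), $H^{-1}$ and $H_i^{-1}$ have norm at most $32/p$, so $\hat s\le C$. Their difference has rank at most two, so $|\operatorname{tr}H_i^{-1}-\hat s|\le C/p$. Since $p\hat s\ge c_1$, (E1) also gives $\|H_i^{-1}\|_F^2\le C\hat s/p$. Hence (10) yields

$$
\|S_i-\hat sI\|\le\kappa\hat s,\qquad\kappa:=C\sqrt{\frac{\log p}{p\sigma}}=C\varepsilon_0\sqrt{\frac np}\le\frac12 ,
$$

where the last inequality holds once $c$ is small.

Let $B_i=K_i^{-1}$ and let $\lambda_i$ be an eigenvalue of $B_i$, so $\operatorname{Re}\lambda_i>0$. The matrix $B_i+\hat sI$ is $|\lambda_i+\hat s|$ times an orthogonal matrix, and $|\lambda_i+\hat s|\ge\max\{|\lambda_i|,\hat s\}$. Put $a_i=\hat s/|\lambda_i+\hat s|$. Then

$$
\|(B_i+S_i)^{-1}\|\le\frac{2a_i}{\hat s},\qquad\sum_ia_i^2\le D_{K_\tau}(\hat s), \tag{11}
$$

where the second bound uses $a_i^2\le\operatorname{Re}\frac{\hat s}{\lambda_i+\hat s}$.

From $\Gamma_iH_i^{-1}H=(B_i+S_i)K_i\Gamma_i$, the $i$th block row of $\Pi$ is

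$$
K_i\Gamma_iH^{-1}\Gamma^\top=(B_i+S_i)^{-1}\Gamma_iH_i^{-1}\Gamma^\top . \tag{12}
$$

Thus $\Pi_{ii}=(B_i+S_i)^{-1}S_i$, and

$$
\Pi_{ii}-\hat s(B_i+\hat sI)^{-1}=(B_i+S_i)^{-1}(S_i-\hat sI)(B_i+\hat sI)^{-1}B_i .
$$

This matrix has norm at most $2\kappa a_i$. By (11) and Cauchy–Schwarz, the sum of these norms is at most $C\varepsilon_0\sqrt{nD_{K_\tau}(\hat s)}$. Since $\operatorname{tr}\Pi=n$,

$$
|n-D_{K_\tau}(\hat s)|\le C\varepsilon_0\sqrt{nD_{K_\tau}(\hat s)} .
$$

For small $c$ this forces $n/2\le D_{K_\tau}(\hat s)\le2n$. The upper bound proves the first part of (8). The lower bound and (9) give $D_K(\hat s)\ge n/2$, so $\hat s\ge\sigma$.

For the second part of (8), (E1) gives

$$
\|\Gamma_iH_i^{-1}\|_F^2\le\frac{32}p\operatorname{tr}S_i\le\frac{C\hat s}{p}.
$$

By (11) and (12), block row $i$ of $\Pi$ has squared Frobenius norm at most $Ca_i^2/\hat s$. Summing over $i$ gives $\|\Pi\|_F^2\le Cn/\sigma$.

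**Step 3: passing to the next scale.** The function

$$
g(w)=\operatorname{tr}\Big[\big(\tfrac w2\Gamma^\top\Gamma+\Gamma^\top(K-\tfrac12I)\Gamma\big)^{-1}\Big]
$$

is holomorphic with positive real part on $\operatorname{Re}w>0$, because the matrix being inverted has positive definite Hermitian part. It is real for real $w>0$, so Harnack's inequality in the half-plane gives $g(w/2)\ge g(w)/2$. Since $\hat s_\tau=g(1/\tau)/\tau$, we obtain $\hat s_{2\tau}\ge\hat s_\tau/4$.

The conclusion $\hat s_\tau\ge\sigma$ of Step 2 therefore implies its hypothesis at scale $2\tau$. Starting from Step 1, induction reaches $\tau=1$. ∎

**Lemma B.4.** *For $0\le\ell\le t$, we have $\|PO^\ell M^{t+1}\|_F\le\ell\sqrt{p/(t-\ell+1)}$.*

*Proof.* Since $M^\top M=I-OPO^\top$,

$$
\|PO^\top M^j\|_F^2=\|M^j\|_F^2-\|M^{j+1}\|_F^2 .
$$

These numbers sum to at most $p$ over $j\ge0$. They are nonincreasing because $\|M\|\le1$, so the $j$th is at most $p/(j+1)$. Applying $OM=I-OPO^\top$ a total of $\ell$ times gives

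$$
O^\ell M^{t+1}=M^{t+1-\ell}-\sum_{i=1}^\ell O^iPO^\top M^{t-\ell+i}.
$$

Multiply on the left by $P$ and use $PM=0$. ∎

**Lemma B.5.** *Under the hypotheses of Theorem 2.3, with probability at least $1-1/(2p)$,*

$$
\Big|\frac1n\operatorname{tr}(O^\ell\Pi_t)-m_\ell\Big|\le C(\ell+1)\varepsilon,\qquad\|\Pi_t\|_F^2\le Cn/s_0 .
$$

*Proof.* The only randomness in the claim is $P$. We may thus assume that $O$ is in real block diagonal form and that $P$ projects onto the range of a standard Gaussian $\Gamma$.

For $0<\rho<1$, the matrix $K=(I-\rho O^\top)^{-1}$ has the form required in Lemma B.3, because $\operatorname{Re}\frac1{1-w}\ge\frac12$ for $|w|<1$. Let $\Pi^{(\rho)}$ be the corresponding matrix $\Pi$. It satisfies

$$
P\Pi^{(\rho)}=P,\qquad(I-P)(I-\rho O^\top)\Pi^{(\rho)}=0 .
$$

Adding these gives $(I-\rho M)\Pi^{(\rho)}=P$. Also $\Pi^{(\rho)}P=\Pi^{(\rho)}$ and $\operatorname{tr}\Pi^{(\rho)}=n$.

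Let $\rho\uparrow1$ along a sequence. Then $D_K\to D$ pointwise, so $\sigma\to s_0$, and eventually $\varepsilon_0\le2\varepsilon$. By Fatou's lemma, with probability at least $1-1/(2p)$, the bounds (8) hold for infinitely many terms of the sequence. Along those terms, $\Pi^{(\rho)}$ and $\hat s$ are bounded. A subsequential limit gives a matrix $\Pi$ and a number $\hat s\ge s_0$ with

$$
(I-M)\Pi=P,\qquad\Pi P=\Pi,\qquad\operatorname{tr}\Pi=n,\qquad\|\Pi\|_F^2\le Cn/s_0 .
$$

Since $O^j$ is block diagonal and orthogonal, (8) also gives

$$
\Big|\frac1n\operatorname{tr}(O^j\Pi)-\mu_j(\hat s)\Big|\le C\varepsilon\qquad\text{for all }j\ge0 .
$$

The case $j=0$ says that $|\mu_0(\hat s)-1|\le C\varepsilon$. By Lemma B.2, the case $j=\ell$ then gives $|\operatorname{tr}(O^\ell\Pi)/n-m_\ell|\le C(\ell+1)\varepsilon$.

Substituting $P=(I-M)\Pi$ in (6) gives $\Pi_t=(I-M^{t+1})\Pi$. Hence $\|\Pi_t\|_F\le2\|\Pi\|_F$. Finally, $\Pi=\Pi P$ and Lemma B.4 give

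$$
\frac1n\big|\operatorname{tr}(O^\ell M^{t+1}\Pi)\big|\le\frac1n\|PO^\ell M^{t+1}\|_F\|\Pi\|_F\le C\ell\sqrt{\frac p{ns_0(t-\ell+1)}}\le C\ell\varepsilon .\qquad∎
$$

**Lemma B.6.** *Let $n\ge2$ and $p\ge2n$. Let $L$ be a matrix determined by $P$ with $L=LP$. Put $\hat m=\operatorname{tr}(L)/n$ and $v=L\hat\beta_0$. Then*

$$
\mathbb E\left[\frac{\|W^\top v-\hat m\,W^\top\hat\beta_0\|^2+\|v\|^2}{\|\hat\beta_0\|^2}\ \middle|\ P\right]\le C\Big(\frac{dp\gamma}{n^2}+\frac1n\Big)\|L\|_F^2 .
$$

*Proof.* By Appendix A, we may replace $(W,\hat\beta_0)$ by $(QW,Q\hat\beta_0)$, where $Q$ acts by independent uniformly random orthogonal maps on the range and kernel of $P$. We average over $Q$ with everything else fixed.

Put $b=\hat\beta_0$ and $e=Qb/\|b\|$. The vector $e$ is uniform on the unit sphere of the range of $P$. Thus

$$
\mathbb E\|Le\|^2=\frac{\|L\|_F^2}n,\qquad\mathbb E\,e^\top Le=\hat m,\qquad\operatorname{Var}(e^\top Le)\le\frac{2\|L\|_F^2}{n^2}.
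$$

The first identity handles $\|v\|^2$.

For a column $a$ of $W$, let $a'$ be the part of $Pa$ orthogonal to $b$, and let $a''=(I-P)a$. Then

$$
(Qa)^\top LQb-\hat m\,a^\top b=a^\top b\,(e^\top Le-\hat m)+\|b\|(Qa')^\top Le+\|b\|(Qa'')^\top Le .
$$

Given $e$, the vectors $Qa'$ and $Qa''$ are uniform on spheres in subspaces of dimensions $n-1$ and $p-n$. Each of the three terms therefore has mean square at most $2\|a\|^2\|b\|^2\|L\|_F^2/n^2$. Sum over the $d$ columns, each of which has $\|a\|^2=p\gamma$. ∎

## C Proofs of the Main Results

**Proof of Theorem 2.3.** Since $s_0<1$, the condition $\varepsilon\le c$ gives $n\ge c^{-2}\max\{d,\log p\}$. For small $c$, Lemma B.1 therefore applies and fails with probability at most $1/(2p)$. We work on the events of Lemmas B.1 and B.5.

Let $L=O^\ell\Pi_t$ and $\hat m=\operatorname{tr}(L)/n$. By (6), $v:=O^{-(t-\ell)}\hat\beta_t=L\hat\beta_0$. By (5), the root mean square difference between the prediction and $m_\ell$ times the response is at most

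$$
\underbrace{|\hat m-m_\ell|\,\|\theta\|}_{\mathrm I}+\underbrace{|\hat m|\,\|W^\top\hat\beta_0-\theta\|}_{\mathrm{II}}+\underbrace{\big(\|W^\top v-\hat mW^\top\hat\beta_0\|^2+\|v\|^2\big)^{1/2}}_{\mathrm{III}} .
$$

**Term I.** Lemma B.5 gives $\mathrm I\le C(\ell+1)\varepsilon\|\theta\|$.

**Term II.** Lemmas B.2 and B.5 give $|\hat m|\le C(\ell+1)$. Since $1/\sqrt{n\gamma}\le\varepsilon$, Lemma B.1 gives $\mathrm{II}\le C(\ell+1)\varepsilon\|\theta\|$.

**Term III.** Apply Markov's inequality to Lemma B.6, and then use Lemmas B.1 and B.5. Outside a further event of probability at most $\delta$,

$$
\mathrm{III}^2\le\frac C\delta\Big(\frac{dp\gamma}{n^2}+\frac1n\Big)\frac n{s_0}\cdot\frac{\|\theta\|^2}{p\gamma}\le\frac{C(d+1/\gamma)}{\delta ns_0}\|\theta\|^2\le C\varepsilon^2\|\theta\|^2 .
$$

Adding the three bounds proves the first claim. The response has root mean square $\|\theta\|$, so the second claim follows from the triangle inequality. ∎

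**Proof of Corollary 2.4.** Lemma B.2 gives $|m_\ell|\le\alpha^{-1/2}$, which is the upper bound.

For the lower bound, let $\nu$ put mass $1/2$ at each of $e^{\pm ih}$. For fixed $x>0$, as $h\to0$,

$$
\operatorname{Re}\frac{xh}{xh+1-e^{-ih}}\to\frac{x^2}{1+x^2}.
$$

By monotonicity, the solution of (3) satisfies $s/h\to x_*:=\sqrt{\alpha/(1-\alpha)}$. Hence, when $\ell h\to\phi$,

$$
m_\ell=\frac1\alpha\operatorname{Re}\frac{s\,e^{i\ell h}}{s+1-e^{-ih}}\to\frac1\alpha\operatorname{Re}\frac{x_*e^{i\phi}}{x_*+i}=\cos\phi+\frac{\sin\phi}{x_*}.
$$

The minimum over $\phi\ge0$ is $-\sqrt{1+x_*^{-2}}=-\alpha^{-1/2}$. ∎

**Proof of Corollary 2.5.** Put $q=1/(1+s)$. Since $s\le3\alpha$, we have $q\to1$. Equation (3) and the convergence of Poisson integrals at a continuity point give

$$
\frac\alpha s=\frac q2\Big(1+\int\frac{1-q^2}{|1-q\zeta|^2}\,d\nu(\zeta)\Big)\to\frac{1+f(1)}2 .
$$

Solving the recursion in (3) gives

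$$
m_\ell=q^\ell\Big(1+\frac s\alpha\sum_{j=1}^\ell q^{1-j}k_j\Big), \tag{13}
$$

and the stated limit follows. It vanishes for all $\ell$ exactly when $k_j=0$ for all $j\ge1$, which means that $\nu$ is uniform. In that case (3) gives $q=1-\alpha$ and $m_\ell=q^\ell$. ∎

**Proof of Corollary 2.6.** The eigenvalue distribution of a uniformly random element of $SO(p)$ converges in probability to the uniform law. So $\nu$ is uniform on the arc of angles $[-\pi/N,\pi/N]$, with

$$
f(1)=N,\qquad k_j=\frac{\sin(\pi j/N)}{\pi j/N}.
$$

Corollary 2.5 gives (4). The identity $\sum_{j\ge1}\frac{\sin jx}j=\frac{\pi-x}2$ for $0<x<2\pi$ gives $\sum_{j\ge1}k_j=\frac{N-1}2$, which proves (a). Part (b) is the convergence of a Riemann sum.

For (c), we have $s/\alpha\to2/(N+1)$, so $q^\ell\to e^{-2x/(N+1)}$. The weights $q^{1-j}$ in (13) are monotone in $j$, uniformly bounded for $j\le\ell$, and tend to $1$ for each fixed $j$. Since $\sum_jk_j$ converges, summation by parts shows that the sum in (13) tends to $\frac{N-1}2$. Thus $m_\ell\to\frac{2N}{N+1}e^{-2x/(N+1)}$. ∎

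**Proof of Proposition 2.2.** All limits are in probability. The rows of $X$ and the columns of $W$ span a uniformly random subspace $\mathcal V$ of dimension $n+d=o(p)$. Represent it as the range of a standard Gaussian matrix $\Gamma$. Apply (G2) to all pairs of points in a $1/4$-net of the unit sphere of $\mathbb R^{n+d}$. For $|j|\le N$ this gives

$$
\|\Gamma^\top O^j\Gamma/p-k_{|j|}I\|\to0 .
$$

Using also the case $j=0$, the compression of $O^j$ to $\mathcal V$ is $k_{|j|}I+o(1)$ in operator norm.

Each update lies in the row space of its task, so $\hat\beta_t=\sum_{j\le t}O^jx_j$ with $x_j$ in the range of $P$. Interpolation of task $t$ says that $\sum_{j\le t}PO^{j-t}x_j=\hat\beta_0$. By induction, $x_j=c_j\hat\beta_0+o(\|\hat\beta_0\|)$ for $j\le N$, where

$$
\sum_{j=0}^tk_{t-j}c_j=1,\qquad0\le t\le N .
$$

Lemma B.1 now gives $\|\hat\beta_N\|\to0$ and $W^\top\hat\beta_N\to(\sum_{j=0}^Nk_jc_j)\theta$. Since $c_0=1$, equation (5) shows that $\Lambda=(\sum_{j=1}^Nk_jc_j)^2$.

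Put $\Delta_j=k_{j-1}-k_j$. These numbers are nonnegative and sum to $1$. Subtracting consecutive equations for the $c_j$ gives $c_t=\sum_{j=1}^t\Delta_jc_{t-j}$. Hence all $c_t$ are nonnegative, and $c_t\ge\Delta_t$ for $t\ge1$. Therefore

$$
\sum_{j=1}^Nk_jc_j\ge\sum_{j=1}^N\Delta_j\sum_{i>j}\Delta_i=\frac12\Big(1-\sum_{j=1}^N\Delta_j^2\Big).
$$

For the gradual random rotation with $N=1$, we have $k_1=0$, so $\Lambda=0$. In general, $\frac{\sin x}x$ decreases on $[0,\pi]$ with slope at most $1/2$ in absolute value. Thus $\sum_j\Delta_j^2\le\max_j\Delta_j\le\frac\pi{2N}$, which gives the bound for $N\ge2$. ∎
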